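\documentclass[reqno]{amsart}

\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\uh}{\upharpoonright}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{$K$-triviality and lowness for quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhojraj's prefix-free complexity $QK$ was introduced to study random infinite sequences of qubits. We study the other end of its scale. Call a state \emph{trivial} if, at each fixed accuracy, the canonical purification of its first $n$ qubits has $QK$ complexity at most $K(n)+O(1)$. The states whose initial segments themselves satisfy this bound are the trivial states which obey an area law.

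We prove that triviality is equivalent to lowness for $QK$, to lowness for quantum Martin-L\"of randomness, and to being a base for Martin-L\"of randomness. In these notions a state serves as an oracle through descriptions of its initial segments with a fixed, arbitrarily small error in trace norm. A further equivalent condition uses one physical copy of the state. This extends the theorems of Nies and of Hirschfeldt, Nies and Stephan from bitstrings to all states.

Trivial states need not come from $K$-trivial sets. We construct a trivial pure product state which is at maximal distance from every state computable from a $K$-trivial set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Overview}

Algorithmic randomness was extended to infinite sequences of qubits, called \emph{states}, by Nies and Scholz \cite{NS}. Bhojraj \cite{QK} then introduced $QK$ as a quantum counterpart of the prefix-free Kolmogorov complexity $K$, and used it to characterize the weak Solovay random states.

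The place of $K$ in the classical theory rests on two theorems. One says that high initial segment complexity is randomness. The other says that minimal initial segment complexity is uselessness as an oracle. An infinite bitstring $A$ is \emph{$K$-trivial} if $K(A\uh n)\le^+K(n)$, and
\begin{align*}
A\text{ is $K$-trivial}&\iff A\text{ is low for }K\\
&\iff A\text{ is low for Martin-L\"of randomness}\\
&\iff A\text{ is a base for Martin-L\"of randomness}.
\end{align*}
The first two equivalences are due to Nies, in part with Hirschfeldt \cite{Nies05}, and the last to Hirschfeldt, Nies and Stephan \cite{HNS}. The paper \cite{QK} concerns the first theorem. Here we prove the second for $QK$ and arbitrary states.

One must first say how a state acts as an oracle. Access to its exact amplitudes is too strong, because a single qubit followed by zeros has minimal $QK$ complexity and can encode any real. We therefore fix a tolerance $\delta>0$, just as $QK^\epsilon$ fixes $\epsilon$. A \emph{$\delta$-name} of a state $\rho$ gives, for each $n$, a matrix within trace norm $\delta$ of the initial segment $\rho_n$. A use of $\rho$, whether to compress a matrix or to derandomize a state, counts only if it succeeds with every $\delta$-name. For a bitstring and $\delta<1$ this is ordinary oracle access.

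The closest earlier work that we know is the following. Nies and Stephan \cite{NSt} define $K$-trivial measures by averaging $K$, prove that they have countable support, and establish closure properties. Melnikov and Nies \cite{MN} define $K$-trivial points of computable metric spaces. There one constant serves for all accuracies, and the notion reduces to the classical one, since such a point has a $K$-trivial Cauchy name. Computing from all imperfect descriptions of an oracle is studied, for errors of asymptotic density zero, in \cite{HJKS}. We know of no earlier lowness theorem for states.

The paper proceeds as follows. Section \ref{sec:triv} defines $\rho$ to be \emph{trivial} if $QK^\epsilon(\widehat{\rho_n})\le^+K(n)$ for each $\epsilon<1$, where $\widehat{\rho_n}$ is the canonical purification of $\rho_n$. Purifying separates the information in a state from its entropy. Theorem \ref{thm:basic} shows that the unpurified condition $QK^\epsilon(\rho_n)\le^+K(n)$, for each $\epsilon<1$, is triviality together with an area law. Section \ref{sec:oracle} recalls quantum Martin-L\"of randomness and defines the lowness notions.

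Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It says that each of the following is equivalent to the triviality of $\rho$.
\begin{itemize}
\item For each $\delta$, programs that work with all $\delta$-names of $\rho$ lower $QK$ by at most a constant.
\item Up to a constant factor in the error, one physical copy of $\rho$ saves only a bounded number of program bits in preparing a density matrix.
\item For each $\delta$, every quantum Martin-L\"of random state stays random relative to some $\delta$-name of $\rho$.
\item The same holds for every Martin-L\"of random bitstring.
\item For each $\delta$, some bitstring computes a $\delta$-name of $\rho$ and is Martin-L\"of random relative to a possibly different $\delta$-name.
\end{itemize}
In particular, the classical oracles which are low for quantum Martin-L\"of randomness are the $K$-trivial ones (Corollary \ref{cor:classical}).

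Our proofs build on the decanter and golden run methods \cite{DHNS,Nies05} (see \cite{BS} for an exposition) and on the hungry sets of \cite{HNS}. There are two new difficulties. First, a change in a classical oracle forces new short descriptions of its initial segments, whereas a state can drift out of the range of a computation by steps too small to force any. Lemma \ref{lem:golden} is a golden run which tolerates drift. Second, the tests produced by different names need not commute, or even be close to each other. Subsection \ref{sub:qmlr} handles this with a semidefinite packing argument.

One might hope to avoid all this by finding a $K$-trivial name for each trivial state and quoting the classical theorem. Section \ref{sec:example} shows that this is impossible. Theorem \ref{thm:example} gives a trivial pure product state for which no $K$-trivial set can even separate the qubits equal to $|0\rangle$ from those equal to $|1\rangle$.

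\section{The Definition and Properties of Trivial States}
\label{sec:triv}

We use \cite{DH,Niesbook} for classical background. $\U$ is the universal prefix-free oracle machine, and $K_s$ is the stage $s$ approximation to $K$. We write $\le^+$ for inequality up to an additive constant, and $\mu$ for Lebesgue measure. The \emph{Kraft--Chaitin theorem} says that if $(l_i,y_i)_i$ is an effectively enumerated sequence of requests with $\sum_i2^{-l_i}<\infty$, then $K(y_i)\le^+l_i$.

For $n\ge1$, let $M_n$ be the algebra of operators on $n$ qubits. We identify $A\in M_n$ with $A\otimes I\in M_{n+1}$, and put $\tau(A)=2^{-n}\Tr A$. For a density matrix $\sigma$, let $|\sigma|$ be its number of qubits and $\sigma_n$ its reduction to the first $n$ qubits. A \emph{state} is a sequence $\rho=(\rho_n)_{n\ge1}$ of density matrices with $|\rho_n|=n$ and $(\rho_{n+1})_n=\rho_n$. We put $\rho(A)=\Tr(\rho_nA)$ for $A\in M_n$.

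The symbol $\|\cdot\|$ always denotes the trace norm. It does not increase under partial traces. For states $\rho,\omega$ and a density matrix $\xi$, put
\[
\|\rho-\omega\|=\sup_n\|\rho_n-\omega_n\|\le2,\qquad \Delta(\omega,\xi)=\|\omega_{|\xi|}-\xi\|.
\]
A matrix is \emph{algebraic} if its entries are algebraic numbers. Such matrices are finite objects. Trace norms, spectral projections and positive square roots of algebraic Hermitian matrices can be computed exactly. Tolerances such as $\delta$ and $\gamma$ are positive rationals.

\begin{defn}[\cite{QK}]
For a density matrix $\sigma$ and $0<\epsilon<1$, $QK^\epsilon(\sigma)$ is the least value of $|p|+\log|F|$ such that $\U(p)=F$ is an orthonormal set of algebraic vectors on $|\sigma|$ qubits and $\sum_{v\in F}\langle v|\sigma|v\rangle>\epsilon$.
\end{defn}

Since $F$ determines $|\sigma|$, we always have $K(|\sigma|)\le^+QK^\epsilon(\sigma)$. The \emph{canonical purification} $\widehat\sigma$ of $\sigma$ is the projection onto the unit vector
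\[
|\sqrt\sigma\rangle=\sum_{x,y}(\sqrt\sigma)_{xy}\,|x\rangle\otimes|y\rangle .
\]
Its reduction to the first $|\sigma|$ qubits is $\sigma$. The Powers--St{\o}rmer inequality \cite{PS}, $\Tr(\sqrt\sigma-\sqrt\xi)^2\le\|\sigma-\xi\|$, gives
\begin{equation}\label{eq:PS}
\Tr(\widehat\sigma\,\widehat\xi\,)\ge1-\|\sigma-\xi\|,\qquad
\|\widehat\sigma-\widehat\xi\|\le2\|\sigma-\xi\|^{1/2}.
\end{equation}

\begin{defn}
Let $\rho$ be a state. The constants below may depend on $\epsilon$.
\begin{enumerate}[(i)]
\item $\rho$ is \emph{trivial} if $QK^\epsilon(\widehat{\rho_n})\le^+K(n)$ for every $\epsilon\in(0,1)$.
\item $\rho$ is \emph{$QK$-trivial} if $QK^\epsilon(\rho_n)\le^+K(n)$ for every $\epsilon\in(0,1)$.
\item $\rho$ \emph{obeys an area law} if for every $\epsilon\in(0,1)$ there are projections $P_n\in M_n$ of bounded rank with $\Tr(\rho_nP_n)>\epsilon$ for all $n$.
\end{enumerate}
\end{defn}

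It is convenient to restate triviality using classical descriptions of a given accuracy, in the spirit of \cite{MB}. Put
\[
K_\delta(\sigma)=\min\{K(\xi):\xi\text{ an algebraic density matrix},\ |\xi|=|\sigma|,\ \|\xi-\sigma\|\le\delta\}.
\]

\begin{thm}\label{thm:basic}
A state $\rho$ is trivial if and only if $K_\delta(\rho_n)\le^+K(n)$ for every $\delta$. It is $QK$-trivial if and only if it is trivial and obeys an area law.
\end{thm}

\begin{proof}
Let $(\sigma^n)_n$ be either $(\rho_n)_n$ or $(\widehat{\rho_n})_n$. We first show that the following are equivalent.
\begin{enumerate}[(a)]
\item $QK^\epsilon(\sigma^n)\le^+K(n)$ for every $\epsilon<1$.
\item $K_\delta(\sigma^n)\le^+K(n)$ for every $\delta$, and for every $\epsilon<1$ there are projections $P_n$ of bounded rank with $\Tr(\sigma^nP_n)>\epsilon$.
\end{enumerate}

Assume (a). Let $F_n$ witness it for $\epsilon$, and let $P_n$ project onto the span of $F_n$. As $K(n)\le^+K(F_n)$, the sizes $|F_n|$ are bounded by some $d$. By the gentle measurement lemma \cite[Section 9.4]{Wilde}, the matrix $P_n\sigma^nP_n/\Tr(\sigma^nP_n)$ is within $2\sqrt{1-\epsilon}$ of $\sigma^n$. Fix a finite algebraic $\delta/2$-net of density matrices in each dimension at most $d$, and carry it to the span of $F_n$ using the basis $F_n$. Its members have complexity $\le^+K(F_n)\le^+K(n)$. If $2\sqrt{1-\epsilon}\le\delta/2$, one of them is within $\delta$ of $\sigma^n$. So (b) holds.

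Assume (b), and take $\delta<(1-\epsilon)/3$. Let $d$ bound the ranks of projections of $\sigma^n$-weight above $1-\delta$. Let $\xi$ witness $K_\delta(\sigma^n)\le^+K(n)$. From $\xi$, compute orthonormal eigenvectors for its $d$ largest eigenvalues (all of them, if the dimension is below $d$). Their span has $\xi$-weight above $1-2\delta$, and so has $\sigma^n$-weight above $\epsilon$. This gives (a).

Taking a partial trace gives $K_\delta(\rho_n)\le^+K_\delta(\widehat{\rho_n})$, and \eqref{eq:PS} gives $K_{2\delta}(\widehat{\rho_n})\le^+K_{\delta^2}(\rho_n)$. Since $\widehat{\rho_n}$ has rank one, both assertions follow.
\end{proof}

\begin{remark}\label{rem:bits}
Every computable state is trivial. The state $(|A\uh n\rangle\langle A\uh n|)_n$ of a bitstring $A$ is trivial if and only if $A$ is $K$-trivial, because a density matrix within $\delta<1$ of $|A\uh n\rangle\langle A\uh n|$ determines $A\uh n$.
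\end{remark}

A trivial state need not be $\Delta^0_2$, since its first qubit is arbitrary. The next lemma replaces Chaitin's theorem that $K$-trivial sets are $\Delta^0_2$. In it, a density matrix is regarded as a state by appending qubits $|0\rangle$.

\begin{lem}\label{lem:approx}
Let $\rho$ be trivial and $\delta>0$. There is a computable sequence $(\eta^s)_s$ of algebraic density matrices such that, for each $n$, $\|\eta^s_n-\rho_n\|<\delta$ for almost all $s$.
\end{lem}

\begin{proof}
Put $\gamma=\delta/8$ and choose $c$ with $K_\gamma(\rho_n)\le K(n)+c$ for all $n$. Let $L_n$ be the set of algebraic density matrices $\zeta$ on $n$ qubits with $K(\zeta)\le K(n)+c$. The coding theorem gives $\sum_{|\zeta|=n}2^{-K(\zeta)}=O(2^{-K(n)})$, so $|L_n|\le N$ for a constant $N$. Using $K_s$, we get computable finite sets $L_n[s]$ which equal $L_n$ for large $s$.

Let $\mathcal C$ be the set of states $\omega$ such that $\omega_n$ is within $2\gamma$ of a member of $L_n$ for every $n$. It contains no $N+1$ states at pairwise distance above $4\gamma$. Indeed, they would be this far apart at one large level $n$, where two of them are within $2\gamma$ of the same member of $L_n$.

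We claim that there is an $m$ such that
\begin{equation}\label{eq:isolate}
\omega\in\mathcal C\text{ and }\|\omega_m-\rho_m\|\le3\gamma\quad\Longrightarrow\quad\|\omega-\rho\|\le7\gamma .
\end{equation}
Otherwise there are $m_1<m_2<\cdots$ and $\omega^i\in\mathcal C$ such that $\omega^i$ is within $3\gamma$ of $\rho$ at level $m_i$, and more than $7\gamma$ from $\rho$ at level $m_{i+1}$. For $i<i'$, the states $\omega^i$ and $\omega^{i'}$ are then more than $4\gamma$ apart at level $m_{i+1}$. This is a contradiction.

Fix $\zeta\in L_m$ within $\gamma$ of $\rho_m$. For $s\ge m$, compute a finite algebraic $\gamma$-net of the density matrices on $s$ qubits. Among its members $\eta$ with $\|\eta_m-\zeta\|\le2\gamma$, choose $\eta^s$ to maximize the largest $l\le s$ such that $\eta_n$ is within $2\gamma$ of $L_n[s]$ for all $n\le l$. A net point within $\gamma$ of $\rho_s$ is a candidate, so this maximum tends to infinity with $s$. Hence every limit point of $(\eta^s)_s$ under levelwise convergence satisfies the hypothesis of \eqref{eq:isolate}. The space of states is compact in this topology, and $7\gamma<\delta$. The lemma follows.
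\end{proof}

\section{Quantum algorithmic randomness and states as oracles}
\label{sec:oracle}

\begin{defn}[\cite{NS}]
A \emph{quantum $\Sigma^0_1$ set} is a computable increasing sequence $G=(G_u)_u$ of algebraic projections $G_u\in M_u$. For a state $\phi$ put $\phi(G)=\sup_u\phi(G_u)$, and define $\tau(G)$ likewise. A \emph{quantum Martin-L\"of test} is a uniformly computable sequence $(G_m)_m$ of such sets with $\tau(G_m)\le2^{-m}$. The state $\phi$ is \emph{quantum Martin-L\"of random} (q-MLR) if $\inf_m\phi(G_m)=0$ for every test.
\end{defn}

Any computable increasing sequence of algebraic projections yields a quantum $\Sigma^0_1$ set after padding and repeating terms.

We need two results of Nies and Scholz. A bitstring is Martin-L\"of random (MLR) if and only if its state is q-MLR \cite[Theorem 3.9]{NS}. There is also a universal test \cite[Proposition 3.4]{NS}, whose construction is uniform in an oracle. So we may fix projections $G^f_{m,u}\in M_u$, computable from $m$, $u$ and the first $u$ values $f\uh u$ of the oracle $f$, with the following properties for every $f$. They increase with $u$, they satisfy $\tau(G^f_{m,u})\le2^{-m}$, and $\phi$ is q-MLR relative to $f$ if and only if $\inf_m\phi(G^f_m)=0$.

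For projections $P,Q$ and $P^\perp=I-P$, the triangle inequality for the seminorm $A\mapsto\phi(A^*A)^{1/2}$ gives
\begin{equation}\label{eq:tri}
\phi(Q)^{1/2}\le\phi(PQP)^{1/2}+\phi(P^\perp QP^\perp)^{1/2}.
\end{equation}
The next lemma is a form of the integral test. It is related to Bhojraj's conversion of quantum Solovay tests into quantum Martin-L\"of tests \cite{QAR}.

\begin{lem}\label{lem:integral}
Let $\phi$ be q-MLR, and let $0\le T_0\le T_1\le\cdots$ be a computable sequence of algebraic matrices with $\sup_t\tau(T_t)<\infty$. For each $\gamma>0$, all sufficiently large $a$ have this property: if $Q$ is a projection and $aQ\le T_t$ for some $t$, then $\phi(Q)\le\gamma$.
\end{lem}

\begin{proof}
Let the positive integer $C$ bound $\tau(T_t)$. Given $m$, put $P_{-1}=0$ and $P_t=P_{t-1}+E_t$, where $E_t$ is the spectral projection of $P_{t-1}^\perp T_tP_{t-1}^\perp$ for $(C2^m,\infty)$. The $E_t$ are pairwise orthogonal, and
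\[
C2^m\tau(P_s)\le\sum_{t\le s}\tau(E_tT_t)\le\tau(P_sT_s)\le C .
\]
So, as $m$ varies, the sequences $(P_t)_t$ form a quantum Martin-L\"of test. Fix $m$ with $\sup_t\phi(P_t)\le\gamma/4$. By construction $P_t^\perp T_tP_t^\perp\le C2^mI$. If $aQ\le T_t$, then \eqref{eq:tri} gives $\phi(Q)^{1/2}\le\sqrt\gamma/2+(C2^m/a)^{1/2}$. Any $a\ge4C2^m/\gamma$ works.
\end{proof}

\begin{defn}
A \emph{$\delta$-name} of $\rho$ is a function $f$ such that, for every $n\ge1$, $f(n)$ is an algebraic density matrix on $n$ qubits with $\|f(n)-\rho_n\|\le\delta$.

Let $QK^\epsilon_{\rho,\delta}(\sigma)$ be the least value of $|p|+\log d$ such that, for every $\delta$-name $f$ of $\rho$, $\U^f(p)$ is an orthonormal set $F$ of at most $d$ algebraic vectors on $|\sigma|$ qubits with $\sum_{v\in F}\langle v|\sigma|v\rangle>\epsilon$. The set $F$ may depend on $f$.
\end{defn}

\begin{defn}\label{def:low}
Let $\rho$ be a state.
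\begin{enumerate}[(i)]
\item $\rho$ is \emph{low for $QK$} if for every $\delta$ there is a $c$ with $QK^\epsilon(\sigma)\le QK^\epsilon_{\rho,\delta}(\sigma)+c$ for all $\epsilon\in(0,1)$ and all density matrices $\sigma$.
\item $\rho$ is \emph{low for q-MLR} if for every $\delta$ and every q-MLR state $\phi$, there is a $\delta$-name of $\rho$ relative to which $\phi$ is q-MLR.
\item $\rho$ is \emph{low for MLR} if for every $\delta$ and every MLR bitstring $X$, there is a $\delta$-name of $\rho$ relative to which $X$ is MLR.
\item $\rho$ is a \emph{base for MLR} if for every $\delta$ there are $\delta$-names $f,g$ of $\rho$ and a bitstring $X\ge_Tg$ which is MLR relative to $f$.
\end{enumerate}
\end{defn}

Our last notion involves no names. Consider a quantum computer which reads a classical program in a self-delimiting way and holds one copy of a state $\omega$. In $t$ steps it touches only the first $t$ qubits of $\omega$. Let $\Lambda^t_{p,n}(\omega_t)$ be its unnormalized output on the event that it halts at step $t$, with $n$ output qubits, having read exactly $p$. We use only the following properties of this model.

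\begin{defn}\label{def:advice}
A \emph{preparation machine} is a computable family of completely positive maps $\Lambda^t_{p,n}:M_t\to M_n$ with algebraic coefficients such that
\[
\sum_{p\prec Z}\ \sum_{n,t}\Tr\Lambda^t_{p,n}(\omega_t)\le1
\]
for every state $\omega$ and every infinite bitstring $Z$. Put $\Lambda_{p,n}(\omega)=\sum_t\Lambda^t_{p,n}(\omega_t)$.

A state $\rho$ is \emph{low as advice} if for every preparation machine and every $\gamma\le1/4$ there is a $c$ such that, for all $p$ and all density matrices $\sigma$,
\[
\|\Lambda_{p,|\sigma|}(\rho)-\sigma\|\le\gamma\quad\Longrightarrow\quad K_{7\gamma}(\sigma)\le|p|+c .
\]
\end{defn}

\section{Relating triviality to lowness}
\label{sec:main}

\begin{thm}\label{thm:main}
For every state $\rho$, the following are equivalent.
\begin{enumerate}[\upshape(1)]
\item $\rho$ is trivial.
\item $\rho$ is low for $QK$.
\item $\rho$ is low as advice.
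\item $\rho$ is low for q-MLR.
\item $\rho$ is low for MLR.
\item $\rho$ is a base for MLR.
\end{enumerate}
Consequently, $\rho$ is $QK$-trivial if and only if it satisfies these conditions and obeys an area law.
\end{thm}

Subsection \ref{sub:golden} proves the main lemma. Subsection \ref{sub:QK} proves $(1)\Leftrightarrow(2)$ and $(1)\Leftrightarrow(3)$. The last two subsections prove $(1)\Rightarrow(4)\Rightarrow(5)\Rightarrow(6)\Rightarrow(1)$.

\subsection{A golden run which tolerates drift}
\label{sub:golden}

In the classical golden run, one pays for a computation before trusting it, by giving short descriptions to lengths beyond its use. If the oracle then changes, its initial segments of those lengths need new short descriptions. This can happen only boundedly often.

For a state, the approximation might wait near the boundary of the region where the computation is valid, let us pay, and then cross the boundary by a tiny step. We therefore split each payment into small pieces, each tied to its own approximation of the state. The following definition abstracts the rule by which pieces are chosen.

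\begin{defn}
A \emph{scheme} consists of a computable sequence $(\xi_k)_{k\ge0}$ of algebraic density matrices and a computable function $\Gamma$, as follows.

A \emph{piece} is a triple $(k,h,C)$. Its \emph{height} $h\in(0,1]$ is rational. Its \emph{content} $C$ is a finite object which includes an algebraic number $|C|\in[0,1]$, called its \emph{size}. The piece has \emph{anchor} $\xi_k$ and \emph{value} $h|C|$. The function $\Gamma$ takes an index $k$ and a finite list $\LL$ of pieces to a content $\Gamma(k,\LL)$.

The \emph{reachable} lists are generated from the empty list by deleting pieces, and by appending to a list $\LL$ a piece of the form $(k,h,\Gamma(k,\LL))$. Only the values of $\Gamma$ on reachable lists matter.

The scheme is \emph{$R$-bounded} if there is an integer $B$ with the following property. Whenever $\LL$ is reachable and some state $\omega$ has $\Delta(\omega,\xi)<R$ for all anchors $\xi$ of $\LL$, the total value of $\LL$ is at most $B$.
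\end{defn}

Pieces appended at different times are regarded as different. Fix a computable sequence $(k_t)_{t\ge0}$ in which each natural number occurs infinitely often.

\begin{lem}\label{lem:golden}
Let $\rho$ be trivial, let $0<r<R$ be rational, and let an $R$-bounded scheme be given. There is a computable sequence of reachable lists $\LL_0,\LL_1,\dots$, each obtained from the previous one by appending at most one piece and deleting some pieces, such that the following hold.
\begin{enumerate}[\upshape(G1)]
\item The pieces which ever occur have finite total value.
\item If $\Delta(\rho,\xi_k)<r$, then $\sum_{t:\,k_t=k}|\Gamma(k,\LL_t)|<\infty$.
\item If a piece of $\LL_t$ has an anchor $\xi$ with $\Delta(\rho,\xi)\ge R$, then this piece and all pieces which follow it in $\LL_t$ are eventually deleted.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\delta=(R-r)/10$. Take $(\eta^s)_s$ from Lemma \ref{lem:approx}, and take $c$ with $K_\delta(\rho_n)\le K(n)+c$ for all $n$. We run a separate construction for each integer $b\ge1$.

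\smallskip\noindent\emph{Basic actions.}
Construction $b$ can \emph{buy} a length $n$ at a price $w(n)=2^{-l}$, by enumerating the Kraft--Chaitin request $(l,n)$. The length is always fresh. That is, it exceeds all lengths bought earlier and all $|\xi_k|$ considered so far in this construction.

The construction also has a current \emph{checkpoint}, initially $0$. To \emph{advance} is to search for a larger stage $s$ such that, for every length $n$ bought so far, there is an algebraic density matrix $\zeta$ on $n$ qubits with
\begin{equation}\label{eq:witness}
2^{-K_s(\zeta)}\ge2^{-b}w(n)\quad\text{and}\quad\|\zeta-\eta^s_n\|\le2\delta .
\end{equation}
If such an $s$ is found, it becomes the current checkpoint.

Call checkpoints $s,s'$ \emph{apart at $n$} if $\|\eta^s_n-\eta^{s'}_n\|>4\delta$. A length $n$ is \emph{$j$-fold} in a run of a procedure if the run produces $j$ checkpoints, all after $n$ was bought, which are pairwise apart at $n$.

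\smallskip\noindent\emph{The procedures.}
We define $\Pi_j(q,\alpha)$ for $j\ge1$, algebraic $q>0$ and rational $\alpha\in(0,1]$. Every run will satisfy:
\begin{itemize}
\item[(A)] It spends at most $q+\alpha$, including what its subcalls spend, whether or not it returns.
\item[(B)] If it returns, it returns a finite set of lengths bought during the run, of total price at least $q$, each of which is $j$-fold in the run.
\end{itemize}

The procedure $\Pi_1(q,\alpha)$ buys finitely many lengths of total price in $[q,q+\alpha]$, advances, and returns these lengths. It satisfies (A) and (B).

For $j>1$, the procedure $\Pi_j(q,\alpha)$ puts $\beta=\alpha/(B+3)$ and keeps a list of pieces, initially empty. Each piece comes with a nonempty finite set of lengths and a nonempty finite set of checkpoints, its \emph{span}. A piece is \emph{cashed} once some checkpoint later than its span is apart from every checkpoint in its span, at each of its lengths. Checkpoints produced inside later subcalls count for this purpose. Round $t=0,1,\dots$ has three steps.
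\begin{enumerate}[1.]
\item Advance. Delete all cashed pieces, and call the resulting list $\LL_t$. If the pieces deleted so far have total value at least $q/\beta$, return the union of their sets of lengths.
\item Put $k=k_t$ and $C=\Gamma(k,\LL_t)$. If $|C|=0$, end the round. Otherwise put $h=2^{-k-e-2}$, where $e$ is the number of calls for $k$ which this run has declared spoiled. Call $\Pi_{j-1}(\beta h|C|,\ \beta2^{-t-1})$.
\item When the call returns, check whether every checkpoint $s$ which it produced satisfies $\Delta(\eta^s,\xi_k)\le r+\delta$. If so, append $(k,h,C)$, with the returned lengths as its lengths and these checkpoints as its span. If not, declare the call \emph{spoiled}.
\end{enumerate}

Suppose that a piece with anchor $\xi$ has not yet been cashed. Each checkpoint after its span is then within $4\delta$ of some checkpoint in the span, at some length exceeding $|\xi|$. Therefore
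\begin{equation}\label{eq:stay}
\Delta(\eta^s,\xi)\le r+5\delta\quad\text{for every checkpoint $s$ since the start of its span.}
\end{equation}
Apply this to the checkpoint of step 1. Since the scheme is $R$-bounded, $\LL_t$ has value at most $B$.

We verify (A) by induction on $j$. Spending occurs only in step 2. During step 2 of round $t$, the first arguments of the calls made so far add up as follows. Deleted pieces contribute less than $q$, since step 1 did not return. The pieces of $\LL_t$ contribute at most $\beta B$. Spoiled calls contribute at most $\beta\sum_{k,e\ge0}2^{-k-e-2}=\beta$. The current call contributes at most $\beta$. The second arguments of all calls sum to at most $\beta$. So the run spends at most $q+(B+3)\beta=q+\alpha$.

For (B), note that different pieces have disjoint sets of lengths, and that the price of such a set is at least $\beta$ times the value of its piece. Each of these lengths is $(j-1)$-fold within the span. The checkpoint which cashes the piece makes it $j$-fold.

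\smallskip\noindent\emph{The golden run.}
Construction $b$ runs $\Pi_J(2^{-b-1},2^{-b-1})$ with $J=2^{2b+2}$. By (A), all constructions together spend at most $1$. So there is a single constant $d$ such that $K(n)\le-\log w(n)+d$ for every purchase in every construction.

Fix $b\ge\max(1,c+d)$. In construction $b$ every advance ends, because a matrix witnessing $K_\delta(\rho_n)\le K(n)+c$ satisfies \eqref{eq:witness} for all large $s$. Checkpoints which are apart at $n$ need different matrices $\zeta$ in \eqref{eq:witness}. If the top run returned, (B) would therefore give
\[
\sum_\zeta2^{-K(\zeta)}\ge J\cdot2^{-b}\cdot2^{-b-1}=2,
\]
which is impossible. On the other hand, every run of $\Pi_1$ returns. Hence some run never returns although all its calls return. This run has infinitely many rounds, and its lists $\LL_t$ form a computable sequence. We check (G1)--(G3) for them.

Each appended piece costs at least $\beta$ times its value. By (A), the appended pieces have finite total value. This gives (G1).

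If $\Delta(\rho,\xi_k)<r$, then $\Delta(\eta^s,\xi_k)\le r+\delta$ for almost all $s$. So only finitely many calls for $k$ are spoiled. In all late rounds with $k_t=k$, either $|\Gamma(k,\LL_t)|=0$, or this content is appended with one fixed height. This gives (G2).

Finally, let a piece of $\LL_t$ have an anchor $\xi$ with $\Delta(\rho,\xi)\ge R$. Consider this piece or any piece which follows it in $\LL_t$. Its lengths exceed $|\xi|$, and by \eqref{eq:stay} each checkpoint $s'$ in its span satisfies $\Delta(\eta^{s'},\xi)\le r+5\delta$. Every sufficiently late checkpoint $s$ satisfies $\Delta(\eta^s,\xi)>R-\delta=r+9\delta$. Such an $s$ cashes the piece. This gives (G3).
\end{proof}

\subsection{Lowness for $QK$ and lowness as advice}
\label{sub:QK}

Property (G3) tells us which approximation to trust: the anchor of the oldest surviving piece.

\begin{lem}\label{lem:select}
Let $\rho$ be trivial and let $0<r<R$ be rational. Let $W$ be a c.e.\ set of pairs $(i,\xi)$, where $i$ is a label and $\xi$ is an algebraic density matrix. Let $\ell$ be a computable function from labels to natural numbers. Suppose that
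\[
\sum\{2^{-\ell(i)}:\ \text{$i$ is such that }\Delta(\omega,\xi)<R\text{ for some }(i,\xi)\in W\}
\]
is bounded over all states $\omega$. Then there is a $c$ with the following property. If $(i,\xi)\in W$ and $\Delta(\rho,\xi)<r$, then some $(i,\xi')\in W$ satisfies
\[
\Delta(\rho,\xi')<R\quad\text{and}\quad K(i,\xi')\le\ell(i)+c .
\]
\end{lem}

\begin{proof}
We may assume that $W$ is nonempty, and list it as $(i_k,\xi_k)_k$. A piece $(k,h,C)$ has label $i_k$. A label is \emph{full} in a list if its pieces there have total height at least $1$. Let $\Gamma(k,\LL)$ have size $0$ if $i_k$ is full in $\LL$, and size $2^{-\ell(i_k)}$ otherwise. In a reachable list each label has total height at most $2$. So the scheme is $R$-bounded. Take $(\LL_t)_t$ from Lemma \ref{lem:golden}.

We form \emph{blocks} as follows. Suppose that $i$ is full in $\LL_t$ and that no piece of an earlier block for $i$ remains in $\LL_t$. Then the pieces with label $i$ in $\LL_t$ form a new block, and we enumerate the request $(\ell(i),(i,\xi'))$, where $\xi'$ is the anchor of the first of them. Blocks are disjoint, and a block for $i$ has value at least $2^{-\ell(i)}$. By (G1), each label has finitely many blocks, and the Kraft--Chaitin theorem provides $c$.

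Suppose that $(i,\xi)\in W$ and $\Delta(\rho,\xi)<r$. By (G2), $i$ is full in infinitely many $\LL_t$. So $i$ has a last block, and some piece of that block is never deleted. By (G3), the anchor $\xi'$ of its first piece satisfies $\Delta(\rho,\xi')<R$.
\end{proof}

We next make the space of names compact. Given $\delta$, put $R=\delta/4$ and $r=\delta/8$. Fix uniformly computable finite algebraic $\delta/4$-nets $N_n$ of the density matrices on $n$ qubits. Call the members of $\prod_nN_n$ \emph{net functions}. For an algebraic density matrix $\xi$ on $u$ qubits, put
\[
\NN(\xi)=\{g\in N_1\times\dots\times N_u:\ \|g(n)-\xi_n\|\le\delta/2\text{ for all }n\le u\}.
\]
This is a nonempty finite set computable from $\xi$. The triangle inequality gives:
\begin{enumerate}[(N1)]
\item For each state $\omega$ there is a net function $f$ such that $f\uh|\xi|\in\NN(\xi)$ whenever $\Delta(\omega,\xi)<R$. (Take $f(n)$ within $\delta/4$ of $\omega_n$.)
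\item If $\Delta(\rho,\xi)<R$, then every $g\in\NN(\xi)$ extends to a net function which is a $\delta$-name of $\rho$.
\end{enumerate}
The net functions which are $\delta$-names of $\rho$ form a compact set.

\begin{proof}[Proof of $(1)\Leftrightarrow(2)$]
Let $\rho$ be trivial and fix $\delta$. Let $W$ consist of the pairs $(p,\xi)$ such that $\U^g(p)$ halts, querying only the domain of $g$, for every $g\in\NN(\xi)$. Put $\ell(p)=|p|$. For a state $\omega$ and $f$ as in (N1), all labels counted in Lemma \ref{lem:select} lie in the prefix-free domain of $\U^f$. So the sum there is at most $1$, and the lemma applies.

Let $p$ and $d$ witness $QK^\epsilon_{\rho,\delta}(\sigma)$. By compactness there is a $u$ such that $\U^{f\uh u}(p)$ halts for every net function $f$ which is a $\delta$-name of $\rho$. By (N2), $(p,\xi)\in W$ for any algebraic $\xi$ on $u$ qubits with $\Delta(\rho,\xi)<r$.

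Lemma \ref{lem:select} gives $(p,\xi')\in W$ with $\Delta(\rho,\xi')<R$ and $K(p,\xi')\le^+|p|$. From this pair compute $F=\U^g(p)$, where $g$ is the first member of $\NN(\xi')$. By (N2), $F$ is the output of $p$ on a $\delta$-name of $\rho$. So $|F|\le d$, and $F$ has $\sigma$-weight above $\epsilon$. Hence $QK^\epsilon(\sigma)\le^+|p|+\log d$, with a constant independent of $\epsilon$ and $\sigma$.

Conversely, assume (2). Given $\epsilon$, take $\delta<1-\epsilon$. With oracle $f$ and a shortest program for $n$, output the single vector $|\sqrt{f(n)}\rangle$. By \eqref{eq:PS}, this shows $QK^\epsilon_{\rho,\delta}(\widehat{\rho_n})\le^+K(n)$. So $\rho$ is trivial.
\end{proof}

\begin{proof}[Proof of $(1)\Leftrightarrow(3)$]
Let $\rho$ be trivial, and fix a preparation machine and $\gamma\le1/4$. For a density matrix $\xi$, put $\Lambda_{p,n}[\xi]=\sum_{t\le|\xi|}\Lambda^t_{p,n}(\xi_t)$. For fixed $|\xi|$ this map is completely positive and does not increase the trace. So it does not increase trace distances.

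Let $W$ consist of the pairs $((p,n),\xi)$ with $\Tr\Lambda_{p,n}[\xi]>1-2\gamma$. Put $\ell(p,n)=|p|$, $R=\gamma$ and $r=\gamma/2$. Integrating over $Z$ in Definition \ref{def:advice} gives $\sum_{p,n}2^{-|p|}\Tr\Lambda_{p,n}(\omega)\le1$. Each label counted for $\omega$ in Lemma \ref{lem:select} has $\Tr\Lambda_{p,n}(\omega)>1-3\gamma\ge1/4$. So the sum there is at most $4$.

Suppose that $\|\Lambda_{p,n}(\rho)-\sigma\|\le\gamma$. Then $\Tr\Lambda_{p,n}(\rho)\ge1-\gamma$, so $((p,n),\xi)\in W$ for some $\xi$ with $\Delta(\rho,\xi)<r$. Take $\xi'$ from Lemma \ref{lem:select}, and put $Y=\Lambda_{p,n}[\xi']$ and $Y'=\Lambda_{p,n}[\rho_{|\xi'|}]$. Then
\[
\|Y/\Tr Y-Y\|\le2\gamma,\qquad\|Y-Y'\|\le\gamma,\qquad\|Y'-\Lambda_{p,n}(\rho)\|\le3\gamma .
\]
The last bound holds because $Y'\le\Lambda_{p,n}(\rho)$ and $\Tr Y'>1-3\gamma$. So $Y/\Tr Y$ is within $7\gamma$ of $\sigma$, and its complexity is $\le^+|p|$.

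Conversely, apply (3) to the machine which outputs the first $\U(p)$ qubits of its advice. This gives $K_{7\gamma}(\rho_n)\le^+K(n)$ for every $\gamma\le1/4$. By Theorem \ref{thm:basic}, $\rho$ is trivial.
\end{proof}

\subsection{Lowness for quantum Martin-L\"of randomness}
\label{sub:qmlr}

Suppose that every name of $\rho$ derandomizes $\phi$. Different names may detect different parts of $\phi$, with different probabilities, so there need be no common subspace for us to enumerate. The idea is to accumulate positive matrices which correlate with the tests of many names at once. The index $j$ below handles detection with probability of order $2^{-j}$.

\begin{proof}[Proof of $(1)\Rightarrow(4)$]
Let $\rho$ be trivial and fix $\delta$. Use $r=\delta/8$, $R=\delta/4$ and the sets $\NN(\xi)$ defined above.

\smallskip\noindent\emph{The scheme.}
Let the indices $k$ effectively list all tuples
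\[
(\xi;\ m_1,\dots,m_J;\ \YY_1,\dots,\YY_J),
\]
where $\xi$ is an algebraic density matrix, $J\ge1$, the $m_j$ are integers with $m_j\ge2j$, and $\YY_1\cup\dots\cup\YY_J=\NN(\xi)$. The sets $\YY_j$ may be empty. The anchor $\xi_k$ is $\xi$. A content for $k$ will be a tuple $(P_1,\dots,P_J)$ of positive algebraic matrices with a common value of $\tau(P_j)$, which is its size. For a list $\LL$ put
\[
H_{j,m}(\LL)=\sum hP_j,
\]
where the sum is over those pieces of $\LL$ whose index has $J\ge j$ and $m_j=m$.

To define $\Gamma(k,\LL)$, put $u=|\xi|$. Work in $M_n$, for the least $n\ge u$ such that $M_n$ contains all matrices in the contents of $\LL$. For $j\le J$, let $Q_j$ be the spectral projection of $H_{j,m_j}(\LL)$ for $[0,2^{m_j})$. Let $A_j$ maximize $\tau(A)$ over all Hermitian $A\in M_n$ such that
\begin{equation}\label{eq:sdp}
0\le A\le Q_j,\qquad\tau(A\,G^g_{2m_j,u})\ge2^{-j}\tau(A)\quad\text{for all }g\in\YY_j .
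\end{equation}
The feasible set contains $0$, is compact, and is semialgebraic over the real algebraic numbers. By Tarski's decision procedure, an algebraic maximizer exists and can be found effectively. Put $v=\min_j\tau(A_j)$. Let $\Gamma(k,\LL)$ be the tuple with $P_j=vA_j/\tau(A_j)$, or with all $P_j=0$ if $v=0$. Its size is $v$, and each $P_j$ satisfies \eqref{eq:sdp}.

\smallskip\noindent\emph{The scheme is $R$-bounded.}
Every reachable list satisfies $H_{j,m}\le(2^m+1)I$. Indeed, a deletion decreases $H_{j,m}$, and an appended piece adds at most the spectral projection of $H_{j,m}$ for $[0,2^m)$.

Suppose that $\Delta(\omega,\xi)<R$ for all anchors $\xi$ of a reachable list. Take $f$ from (N1). For each piece choose $j$ with $f\uh|\xi|\in\YY_j$, and assign the piece to the pair $(j,m_j)$. Let $u^*$ bound the lengths of the anchors. By \eqref{eq:sdp}, a piece assigned to $(j,m)$ has value at most $2^j\tau(hP_jG^f_{2m,u^*})$. So the pieces assigned to $(j,m)$ have total value at most
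\[
2^j\,\tau(H_{j,m}G^f_{2m,u^*})\le2^j\cdot2^{m+1}\cdot2^{-2m}.
\]
The list therefore has value at most $\sum_{j\ge1}\sum_{m\ge2j}2^{j+1-m}=4$.

\smallskip\noindent\emph{Choosing the name.}
Take $(\LL_t)_t$ from Lemma \ref{lem:golden}. Let $T^j_t$ be the sum of $hP_j$ over all pieces with $J\ge j$ which occur in $\LL_0,\dots,\LL_t$, each counted once. For each $j$ this is a computable increasing sequence, and $\sup_t\tau(T^j_t)<\infty$ by (G1).

Let $\phi$ be q-MLR. By Lemma \ref{lem:integral}, choose for each $j\ge1$ a number $m_j\ge2j$ such that, for all projections $Q$ and all $t$,
\begin{equation}\label{eq:mj}
2^{m_j}Q\le T^j_t\quad\Longrightarrow\quad\phi(Q)\le2^{-j-1}.
\end{equation}
This choice need not be effective. We claim that some $\delta$-name $f$ of $\rho$ satisfies $\phi(G^f_{2m_j})\le2^{2-j}$ for all $j$. Then $\phi$ is q-MLR relative to $f$, as required.

Suppose not. By compactness there are $J$ and $u$ such that every net function $f$ which is a $\delta$-name of $\rho$ has $\phi(G^f_{2m_j,u})>2^{2-j}$ for some $j\le J$. Choose an algebraic $\xi$ on $u$ qubits with $\Delta(\rho,\xi)<r$, and put
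\[
\YY_j=\{g\in\NN(\xi):\ \phi(G^g_{2m_j,u})>2^{2-j}\}\qquad(j\le J).
\]
By (N2), these sets cover $\NN(\xi)$. So $(\xi;m_1,\dots,m_J;\YY_1,\dots,\YY_J)$ has an index $k$.

For each $t$ with $k_t=k$, consider the computation of $\Gamma(k,\LL_t)$. Let $v_t$ be the size, let $j_t$ be the least $j$ with $\tau(A_j)=v_t$, and let $E_t$ be the spectral projection of $A_{j_t}$ for $(1/2,1]$. Then $\tau(E_t)\le2v_t$, which tends to $0$ by (G2). So a computable subsequence of the $E_t$ is a quantum Martin-L\"of test. We may therefore fix $t$ with $k_t=k$ and $\phi(E_t)\le2^{-J-1}$.

Put $j=j_t$, and let $n$, $Q_j$ and $A_j$ be as in the computation of $\Gamma(k,\LL_t)$. Since $0\le A_j\le Q_j$, the matrix $Q=Q_j-E_t$ is a projection. We have
\[
2^{m_j}Q_j^\perp\le H_{j,m_j}(\LL_t)\le T^j_t ,
\]
so \eqref{eq:mj} gives $\phi(Q^\perp)=\phi(Q_j^\perp)+\phi(E_t)\le2^{-j}$. For $g\in\YY_j$ and $G=G^g_{2m_j,u}$, inequality \eqref{eq:tri} now gives
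\[
\phi(QGQ)^{1/2}\ge\phi(G)^{1/2}-\phi(Q^\perp)^{1/2}>2\cdot2^{-j/2}-2^{-j/2}=2^{-j/2}.
\]

Put $D=\frac12Q\phi_nQ$. Then $0\le D\le Q/2$ and $\Tr D=\phi(Q)/2>0$. For each $G$ as above,
\[
\Tr(DG)=\tfrac12\phi(QGQ)\ge2^{-j}\Tr D .
\]
Also $A_j\le E_t+Q/2$, so $A_j+D\le Q_j$. Thus $A_j+D$ satisfies \eqref{eq:sdp} and has larger trace than $A_j$. This contradicts the choice of $A_j$ and proves the claim.
\end{proof}

\subsection{Bases for randomness}

The implication $(4)\Rightarrow(5)$ holds because an MLR bitstring is q-MLR as a state, and a classical test relative to $f$ is a quantum test relative to $f$.

For $(5)\Rightarrow(6)$, let $g$ be any $\delta$-name of $\rho$. By the Ku\v cera--G\'acs theorem (see \cite{DH}), some MLR bitstring $X$ computes $g$. Apply (5) to $X$.

The last implication adapts the hungry sets argument of \cite{HNS}. There, each string has a quota of oracle measure. Here the quota is imposed on metric balls.

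\begin{proof}[Proof of $(6)\Rightarrow(1)$]
Fix $\delta$, take $f$, $g$ and $X$ as in Definition \ref{def:low}(iv), and let $\Phi^X=g$. We show that $K_{9\delta}(\rho_n)\le^+K(n)$.

For each $d\ge0$, enumerate all triples $(p,x,\xi)$ such that $\U(p)$ is a number $n$, $x$ is a string with $|x|\ge|p|+d$, and $\Phi^x(n)=\xi$ is an algebraic density matrix on $n$ qubits. We give some of the triples pairwise disjoint clopen sets, called \emph{portions}. When $(p,x,\xi)$ appears, compute the total measure of the portions already given to triples $(p,x',\xi')$ with $\|\xi'-\xi\|\le4\delta$. If this is at least $2^{-|p|-d}$, \emph{refuse} the triple. Otherwise give it the cylinder $[x]$ minus all earlier portions.

Let $V_d$ be the union of the portions of those triples with $\|\xi-f(\U(p))\|\le2\delta$. For fixed $p$, the matrices in these triples are pairwise within $4\delta$. Each portion has measure at most $2^{-|p|-d}$, so together they have measure at most $2\cdot2^{-|p|-d}$. Hence $\mu(V_d)\le2^{1-d}$. The sets $V_d$ are uniformly $\Sigma^0_1$ in $f$, so we may fix $d$ with $X\notin V_d$.

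If $X$ lay in the portion of $(p,x,\xi)$, then $\xi=g(\U(p))$ would be within $2\delta$ of $f(\U(p))$, giving $X\in V_d$. So $X$ lies in no portion. It follows that every triple with $x\prec X$ is refused.

When a triple $(p,x,\xi)$ is refused, declare $\xi$ a \emph{center for $p$} if it is more than $8\delta$ from all earlier centers for $p$. The portions which caused this refusal have measure at least $2^{-|p|-d}$, and no portion is counted for two pairs of a program and a center. So the requests $(|p|,\xi)$, for $\xi$ a center for $p$, have total weight at most $2^d$. Hence every center $\xi$ for $p$ has $K(\xi)\le^+|p|$.

Let $p$ be a shortest program for $n$. Some triple $(p,x,g(n))$ with $x\prec X$ appears and is refused. So $g(n)$ is within $8\delta$ of a center for $p$, and $K_{9\delta}(\rho_n)\le^+K(n)$. As $\delta$ was arbitrary, $\rho$ is trivial by Theorem \ref{thm:basic}.
\end{proof}

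This completes the proof of the equivalences in Theorem \ref{thm:main}. Its last assertion follows from Theorem \ref{thm:basic}.

\begin{cor}\label{cor:classical}
A bitstring $A$ is $K$-trivial if and only if every q-MLR state is q-MLR relative to $A$.
\end{cor}

\begin{proof}
For $\delta<1$, every $\delta$-name of the state of $A$ computes $A$. For every $\delta$, $A$ computes a $\delta$-name of its state. Apply Remark \ref{rem:bits} and $(1)\Leftrightarrow(4)$.
\end{proof}

\section{A trivial state with no $K$-trivial name}
\label{sec:example}

We use two theorems of Nies \cite{Nies05} (see also \cite[Chapter 5]{Niesbook}). First, the $K$-trivial sets are closed downward under Turing reducibility. Second, every $K$-trivial set $S$ has a computable approximation $(S_s)_s$ of finite \emph{total cost}
\begin{equation}\label{eq:cost}
\sum_s\ \sum_{x_s<n\le s}2^{-K_s(n)} .
\end{equation}
Here $x_s$ is the least $x<s$ with $S_s(x)\ne S_{s-1}(x)$, and stages with no such $x$ are omitted.

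\begin{thm}\label{thm:example}
There are angles $\theta_x\in[0,\pi/2]$, each a rational multiple of $\pi$, such that the pure product state $\rho$ given by
\[
\bigotimes_{x\ge1}\bigl(\cos\theta_x\,|0\rangle+\sin\theta_x\,|1\rangle\bigr)
\]
is trivial and $QK$-trivial, while no $K$-trivial set $S$ satisfies
\begin{equation}\label{eq:sep}
\{x:\theta_x=\pi/2\}\subseteq S\subseteq\{x:\theta_x>0\}.
\end{equation}
No $K$-trivial set computes a $\delta$-name of $\rho$ with $\delta<1$. Moreover, $\|\rho-\omega\|=2$ for every state $\omega$ whose entries are uniformly computable from a $K$-trivial set.
\end{thm}

\begin{proof}
The idea is to rotate a qubit from $|0\rangle$ towards $|1\rangle$ in many small moves, doubling the weight of the lengths beyond it between moves. Most of that weight sees only the last few moves, so the rotation costs the state very little. A set satisfying \eqref{eq:sep} must change at some moment, and it then pays for nearly all the weight present.

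\smallskip\noindent\emph{Construction.}
Let $\Omega_s$ be the sum of $2^{-|p|}$ over the programs seen to halt by stage $s$. We arrange that a program with output $n$ is not seen before stage $n$. A \emph{fresh} number exceeds the current stage and all numbers used so far. Initially all angles are $0$.

We dovetail one process for each $e=\langle i,b\rangle$ with $b\ge1$. It treats the $i$-th partial computable $\{0,1\}$-valued function of two variables as an approximation $S_s(x)$. Its parameters are
\[
L=b\,2^{e+b+5},\qquad D=2^{e+4}L,\qquad\kappa=\frac{\pi}{2D},\qquad N=2^{(L+1)D+1}.
\]
It has slots $1,\dots,L$, initially empty. Each slot can hold a qubit position, called a \emph{marker}. The process performs the following step $N$ times, unless it gets stuck.
\begin{enumerate}[(a)]
\item Appoint a fresh marker, of \emph{age} $0$, to each empty slot.
\item Choose a fresh $n$ and enumerate the request $(e+1+\log N,\ n)$. Wait for a stage $s\ge n$ with $K_s(n)\le e+1+\log N+b$. Add $1$ to the ages of the $L$ markers.
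\item For each $j$, let $x$ be the marker in slot $j$ and $a$ its age. Do nothing unless $a$ is a power of two with $2^{jD}\le a<2^{(j+1)D}$. In that case, if $\Omega_s$ has grown by more than $4a/N$ since $x$ was appointed, \emph{drop} $x$ from its slot. Otherwise \emph{move} $x$, by adding $\kappa$ to $\theta_x$.
\item Search for an $s$, larger than the current stage and than the number found in the previous step, such that the following holds for every marker $x$ now in a slot: $S_s(x)$ is defined, equals $0$ if $\theta_x=0$, and equals $1$ if $\theta_x=\pi/2$. Then \emph{retire} from its slot each marker with $S_s(x)=1$.
\end{enumerate}

A marker moves at most $D$ times, so the angles converge and lie in $[0,\pi/2]$. A marker in slot $j$ which reaches age $2^{(j+1)D-1}$ is dropped or reaches the angle $\pi/2$. In either case it gets no older. In particular, all ages are at most $N/4$. The requests of all processes have total weight at most $1$. Let $b_0$ be their Kraft--Chaitin constant.

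\smallskip\noindent\emph{The state is trivial.}
The \emph{load} of a move is the growth of $\Omega_s$ since its marker was appointed. A move at age $a$ has load at most $4a/N$. Moves occur at distinct powers of two, so the loads of one marker sum to at most $8/N$ times its final age. The final ages in one slot sum to at most $N$. Since $8\kappa L\le2^{-e}$ for process $e$, summing over all processes gives
\begin{equation}\label{eq:load}
\sum_{\text{moves}}\kappa\cdot\text{load}\le2 .
\end{equation}

Fix $\delta$. When a program $p$ with output $n$ is seen, record for $p$ the current product density matrix of the first $n$ qubits. Make a new record for $p$ whenever $\theta_1+\dots+\theta_n$ has grown by more than $\delta/2$ since the last one.

A move of $x$ affects only programs which have already been seen and have output at least $x$. As $x$ was fresh, they were seen after its appointment. So their total weight is at most the load of the move. By \eqref{eq:load},
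\[
\sum_p2^{-|p|}\cdot(\text{number of records for }p)\le1+4/\delta .
\]
Hence each record for $p$ has complexity $\le^+|p|$. Changing one angle by $t$ changes the product matrix by at most $2|t|$ in trace norm. So the last record for $p$ is within $\delta$ of $\rho_n$, and $K_\delta(\rho_n)\le^+K(n)$. Each $\rho_n$ has rank one. By Theorem \ref{thm:basic}, $\rho$ is trivial and $QK$-trivial.

\smallskip\noindent\emph{No $K$-trivial set separates.}
Suppose that a $K$-trivial $S$ satisfies \eqref{eq:sep}. Choose $e=\langle i,b\rangle$ such that $b\ge b_0$ and $i$ indexes an approximation to $S$ of total cost at most $b$. Every wait in (b) ends. Every search in (d) ends too, since otherwise the current angles of the markers would be final and all large $s$ would qualify. So process $e$ completes $N$ steps.

In each slot the final ages sum to $N$. The markers of a slot have disjoint lifetimes and $\Omega_s\le1$, so the dropped markers have total age at most $N/4$. A marker left in the slot at the end has age at most $N/4$. The retired markers of all slots therefore have total age at least $LN/2$.

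Let $s_t$ be the number found in part (d) of step $t$. Suppose that $x$ is retired from slot $j$ in this step, at age $a$. Then $\theta_x>0$, so $2^{jD}\le a\le2^{(j+1)D-1}$. In particular $a\ge2$, so $x$ survived step $t-1$ and $S_{s_{t-1}}(x)=0$. Thus the approximation changes at $x$ at some stage in $(s_{t-1},s_t]$. The $a-1$ lengths chosen in the preceding steps of its lifetime lie in $(x,s_{t-1}]$. By (b), that stage contributes at least
\[
(a-1)\,\frac{2^{-e-1-b}}N\ge\frac a2\cdot\frac{2^{-e-1-b}}N
\]
to \eqref{eq:cost}.

The ages of markers retired in one step belong to different slots, so they differ pairwise by factors of at least two. Their sum is thus at most twice the largest. The intervals $(s_{t-1},s_t]$ are disjoint, so the total cost is at least
\[
\frac14\cdot\frac{LN}2\cdot\frac{2^{-e-1-b}}N=2b .
\]
This contradicts the choice of $b$.

\smallskip\noindent\emph{The remaining assertions.}
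Let $f$ be a $\delta$-name of $\rho$ with $\delta<1$. Put $x$ into $S$ if measuring qubit $x$ of $f(x)$ gives $1$ with probability above $1/2$. Then $S\le_Tf$ satisfies \eqref{eq:sep}. By downward closure, no $K$-trivial set computes $f$.

Finally, let $\omega$ be computable from a set $A$, and suppose that $\|\rho-\omega\|<2$. The $\rho_n$ are projections with $\rho_{n+1}\le\rho_n\otimes I$. So $a_n=\Tr(\omega_n\rho_n)$ decreases to a limit $a$. Since $\|\rho_n-\omega_n\|\ge2(1-a_n)$, we have $a>0$. Fix $m$ with $a_m<2a$.

For $x>m$, let $c_x$ be the $\omega$-weight of the projection which acts as $\rho_m$ on the first $m$ qubits and as $|1\rangle\langle1|$ on qubit $x$. As $\rho_m$ is algebraic, the reals $c_x$ are uniformly computable from $A$. If $\theta_x=\pi/2$ then $c_x\ge a$. If $\theta_x=0$ then $c_x\le a_m-a<a$. This fixed gap lets $A$ compute a set satisfying \eqref{eq:sep}. So $A$ is not $K$-trivial.
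\end{proof}

\begin{remark}
Theorem \ref{thm:example} explains the order of quantifiers in Definition \ref{def:low}. Suppose that a single name preserved all random bitstrings, or that $f=g$ in the definition of a base. By the classical theorems, that name would have $K$-trivial degree. Theorem \ref{thm:main} would thus be false with either of these stronger definitions.
\end{remark}

\section{Conclusion}

When states are read with a fixed tolerance, minimal $QK$ complexity of the purified initial segments coincides with lowness for $QK$, with lowness for quantum and for classical Martin-L\"of randomness, and with being a base. This supports the view that $QK$ is the right analogue of $K$ at the bottom of the complexity scale. The resulting class contains states which no $K$-trivial oracle approximates, and this happens even without entanglement.

Two questions remain open here. Condition (3) of Theorem \ref{thm:main} characterizes triviality by what one physical copy of a state can help to prepare. We do not know whether triviality is also characterized by the randomness tests which one copy can help to perform. We also have no description of the Turing degrees which compute $\delta$-names of all trivial states. By Remark \ref{rem:bits}, for $\delta<1$ they lie above all $K$-trivial degrees.

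\end{document}
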